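# Permutation Invariance and the Blessing of Many Products: Nonparametric Demand Estimation without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

With unobserved product characteristics, nonparametric demand estimation is an ill-posed instrumental variable problem. Its dimension grows with the number of products $J$, and its identification rests on an untestable completeness condition. We show that for permutation-invariant demand, a large $J$ removes the ill-posedness and the need for completeness. We consider analytic sum decompositions of any latent dimension, which include mixed logit with an arbitrary bounded taste distribution. When market aggregates obey a central limit theorem, the usual moment conditions and two first-stage rank conditions identify inverse demand up to an error of $\exp(-c\log^2J/\log\log J)$. In a Bertrand model, one binary cost shifter per product suffices. From $T$ markets, two-stage least squares recovers all own-price elasticities at rate $(TJ)^{-1/2}$ and all cross-price elasticities, relative to their scale, at rate $T^{-1/2}$, up to factors $T^{o(1)}$. We prove matching lower bounds. They reveal a threshold at $\log J\asymp\sqrt{\log T\log\log T}$: nearly parametric rates are attainable above it, and no polynomial rate is attainable well below it.

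**Keywords:** Demand Estimation, Permutation Invariance, Instrumental Variables, Completeness, Minimax Rates

## 1 Introduction

Pricing, merger review and product design all depend on how consumers substitute between products. Parametric models such as that of Berry, Levinsohn and Pakes (1995) deliver substitution patterns from market-level data, but their answers depend on the assumed utility function and taste distribution.

Nonparametric methods avoid these assumptions and face three obstacles. The inverse demand function has order $J$ arguments. Market shares are endogenous arguments, so the estimation problem is ill-posed. Identification requires completeness (Berry and Haile, 2014), which is a condition on the joint distribution of all equilibrium shares and prices.

Singh, Liu and Yoganarasimhan (2023) address the first obstacle with permutation invariance, letting competitors enter through a sum of learned features. They also suggest that additional products *help*, because $T$ markets supply $TJ$ observations. Their representation theorem does not imply this, and their inference result assumes the convergence rates it needs. In a structural model there is good reason for doubt, since each added product brings another endogenous share and makes each cross-price effect smaller.

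In this paper, we prove that additional products do help, and we determine how many are needed. We use the standard conditional moment restriction and no parametric assumption on the unobservables.

First, we show that relevance replaces completeness (Theorem 1). If two finite first-stage matrices have adequate rank, a candidate that violates the moment conditions by $\epsilon$ is within roughly $\epsilon^{1-o(1)}$ of the truth, plus a term that vanishes faster than any power of $J$. For mixed logit, the whole demand system is identified in the limit, including at assortments unlike any in the data (Corollary 1).

Second, we show that a linear estimator recovers every elasticity in the sample at a nearly parametric rate (Theorem 2). The effective sample size is $TJ$ for own-price effects and $T$ for substitution patterns.

Third, we show that these conclusions are sharp (Theorem 3). Under the same assumptions, polynomial rates are impossible when there are too few products.

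The mechanism is as follows. Permutation invariance makes competitors enter through averages, and these averages are nearly jointly normal with the averaged instruments. For normal variables, relevance implies completeness. The normal problem is severely ill-posed: recovering a polynomial component of degree $r$ amplifies errors exponentially in $r$. But averages fluctuate on the scale $J^{-1/2}$, so that component has size about $J^{-r/2}$. For large $J$, it becomes negligible long before it becomes hard to recover.

## 2 Literature Review

### 2.1 Discrete Choice Models with Many Products

Berry, Linton and Pakes (2004) develop limit theory for parametric demand as $J$ grows. Armstrong (2016) shows that rivals' characteristics can become weak instruments for prices in this limit. Our Bertrand example therefore instruments price with a cost shifter and uses rivals' instruments only for share-weighted aggregates. Lu, Shi and Tao (2023) use many products to turn the random coefficients logit into a partially linear model. Salanié and Wolak (2022) obtain a linear estimator by expanding in the amount of taste heterogeneity. We expand in market aggregates, so heterogeneity need not be small and utility need not have a known form.

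### 2.2 Nonparametric Demand Estimation

Berry and Haile (2014) identify demand under the completeness condition of Newey and Powell (2003), and Compiani (2022) builds an estimator on their result. Borusyak, Chen, Hull and Lei (2025) allow endogenous characteristics under a related condition called faithfulness. Completeness is untestable in general (Canay, Santos and Shaikh, 2013), which leads Freyberger (2017) to study the diameter of the identified set. Convergence rates depend further on the degree of ill-posedness (Blundell, Chen and Kristensen, 2007) and can be logarithmic (Chen and Reiss, 2011).

The closest work exploits symmetry. Gandhi and Houde (2019) use it to construct instruments. Singh et al. (2023) apply the sum decomposition of Zaheer et al. (2017) to shares and treat prices with a control function. Monardo (2026) approximates inverse demand by symmetric polynomials, whose number at a fixed degree does not grow with $J$. He also describes an estimator of Nevo, Tao and Gandhi based on share-weighted sums. Our estimator belongs to this family, and we do not claim its form as new. To our knowledge, no earlier result derives the stability of such estimators from first-stage rank conditions or gives their optimal rates jointly in $T$ and $J$.

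Our proofs use two classical ideas: the Hermite analysis of the Gaussian instrumental variable problem (see Darolles, Fan, Florens and Renault, 2011) and Lindeberg's replacement method.

## 3 Theory

### 3.1 Choice Models

We observe $T$ independent and identically distributed markets with $J$ products each. Products are labeled at random, so they are exchangeable. Product $j$ has a share $s_j$, instruments $w_j$, variables $q_j$ that enter demand linearly, and variables $z_j\in\mathcal Z=[-1,1]^d$ that enter nonlinearly. Price is a component of $q_j$ or of $z_j$. We write $w=(w_1,\dots,w_J)$.

Fix $B\ge2$. Constants $c,C>0$ depend only on $B$ and $d$ and may change between occurrences. Throughout, $J$ exceeds a constant of the same kind. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Let $\mathcal O\subset\mathbb C^d$ be the open $1/B$-neighborhood of $\mathcal Z$.

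**Assumption 1 (Sum Decomposition).** The unobserved characteristic $\xi_j$ satisfies
$$\log(Js_j)=h_j+\xi_j,\qquad h_j=\beta'q_j+g(z_j,A),\qquad A=\sum_{k=1}^Js_k\phi(z_k),\tag{1}$$
where $\phi$ takes values in a real Banach space. After complexification, $\phi$ extends holomorphically to $\mathcal O$ and $g$ extends holomorphically to $\mathcal O\times\mathcal U$, where $\mathcal U$ is the $1/B$-neighborhood of the values taken by $A$. Both extensions are bounded by $B$, as are $|\beta|$, $|q_j|$, $\dim q_j$ and $|\log(Js_j)|$.

All of $\beta$, $g$ and $\phi$ are unknown, and the latent dimension may be infinite. The leading example is the nonparametric mixed logit
$$u_{ij}=\beta'q_j+\xi_j-\log J+v_i(z_j)+\varepsilon_{ij},\qquad u_{i0}=\varepsilon_{i0}.\tag{2}$$
The $\varepsilon_{ij}$ are independent type I extreme value variables, and $v_i$ is a random *function* with unknown distribution $F$. The intercept $-\log J$ keeps the outside share from vanishing.

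**Proposition 1.** *Suppose that every $v$ in the support of $F$ extends holomorphically to the complex $1/D$-neighborhood of $\mathcal Z$, and that $|v|,|\beta|,|q_j|,\dim q_j,|\xi_j|\le D$. Then (2) satisfies Assumption 1, with $B$ and $\phi$ depending only on $D$ and $d$. The matrix $\partial\log s/\partial\xi$ has absolute row sums at most $2$.*

*For each $s_*>0$, moreover, $g$ is bounded and holomorphic on a neighborhood of the set of all markets, of any size, whose outside share is at least $s_*$. The bound and the radius depend only on $D$, $d$ and $s_*$.*

Proof: See Appendix A.1.

### 3.2 Endogenous Covariates

Shares and prices may both be correlated with the unobservables.

**Assumption 2 (Instrument Validity).** $E[\xi\mid w]=0$ and $E[\xi\xi'\mid w]\preceq BI$.

Let $m=\lceil\log^2J\rceil$. Let $f(z)$ be the vector of products of Legendre polynomials of degree at most $m$ in each coordinate, orthonormal under the uniform distribution on $\mathcal Z$. The researcher chooses a vector $b(w_j)$ of functions of one product's instruments, with dimension and norm at most $m^B$. Define
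$$o_j=(q_j,f(z_j)),\qquad M=\sum_ks_kf(z_k),\qquad \bar b=\frac1J\sum_kb(w_k),$$
$$X=\sqrt J\,(M-EM),\qquad U=\sqrt J\,(\bar b-E\bar b).$$

**Assumption 3 (Small Products).** There are i.i.d. product types $\theta_1,\dots,\theta_J$, with $w_j$ a component of $\theta_j$, and functions $o^\circ,\psi$ bounded by $m^B$ with $E\psi(\theta_j)=0$, such that
$$\|o_j-o^\circ(\theta_j)\|_2+\Big\|X-J^{-1/2}\sum_k\psi(\theta_k)\Big\|_2\le J^{-1/B}.$$
In addition, $\|X\|_p\le m^B\sqrt p$ for all $p\ge2$.

Thus a product's price is mostly determined by its own type, and market aggregates are approximately additive in types. Types may have any dimension. The researcher need not know $o^\circ$, $\psi$ or firm conduct. The assumption excludes unobserved market-wide shocks of fixed size. Section 4 allows observed ones.

**Assumption 4 (Relevance).** The matrices $\Pi_0=E[b(w_j)o_j']$ and $\Pi_1=E[UX']$ satisfy $|\Pi_ia|\ge m^{-B}|a|$ for all $a$.

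These are rank conditions on moments of observables. The first says that own instruments predict own regressors. The second says that averaged instruments *linearly* predict share-weighted aggregates. If an endogenous price belongs to $z_j$, they require these linear first stages to be at most mildly ill-posed in price. If price belongs to $q_j$, a binary instrument is enough.

**Proposition 2.** *In the setting of Proposition 1, let $q_j=p_j$ and $\beta\le-1/D$. Let $\theta_j=(z_j,\iota_j,\xi_j,c_j)$ be i.i.d., with marginal cost $|c_j|\le D$ and instruments $w_j=(z_j,\iota_j)$. Suppose that:*

1. *$z_j$ has a density between $1/D$ and $D$, and the cost shifter $\iota_j=\pm1$ is a fair coin independent of $z_j$;*
2. *$E[\xi_j\mid w_j]=0$, $E[\iota_jc_j]\ge m^{-D}$ and $E[\iota_je^{\xi_j+\beta c_j}\mid z_j]\le-m^{-D}$;*
3. *prices either equal marginal costs or solve the Bertrand first-order conditions of firms that each own at most $J^{1/3}$ products.*

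*Then Assumptions 1–4 hold with $b(w_j)=(f(z_j),\iota_jf(z_j))$ and with $B$ depending only on $D$ and $d$.*

Proof: See Appendix A.2.

The two inequalities in condition 2 say that the shifter raises costs and lowers demand on average. Costs and unobserved quality may be correlated.

### 3.3 Identification

Define
$$L_J=\frac{\log^2J}{\log\log J}.$$

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold. Let $\tilde h$ be any other function of the form in Assumption 1, and put $\epsilon=\|E[\tilde h_j-h_j\mid w]\|_2$. Then*
$$\|\tilde h_j-h_j\|_2\le(\log J)^C\,\epsilon^{\,1-C\log\log J/\log J}+e^{-cL_J}.$$
*In particular, the set identified by $E[\xi\mid w]=0$ has diameter at most $e^{-cL_J}$.*

Proof: See Appendix B.2.

The theorem has two implications. First, the problem is asymptotically well-posed, since the exponent of $\epsilon$ tends to one. Second, completeness may fail at every $J$, but the resulting ambiguity is eventually smaller than every power of $1/J$.

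The proof does not use the form of the left side of (1). One may replace that side by the index characteristic of Berry and Haile (2014) and include the rescaled own share in $z_j$. Theorem 1 then applies to analytic sum-decomposable inverse demands that have no logit component.

The norm in Theorem 1 concerns markets like those observed. For mixed logit the conclusion extends to all markets.

**Corollary 1.** *Let Assumptions 3 and 4 hold, and let two mixed logit models as in Proposition 1 both satisfy $E[\xi\mid w]=0$. Then $|\tilde\beta-\beta|\le e^{-cL_J}$. Moreover,*
$$|\tilde g-g|\le J^{-c/\log\log J}$$
*at every $z\in\mathcal Z$ and in every market, with any number of products, whose outside share is at least $s_*$. Here constants also depend on $s_*$.*

Proof: See Appendix B.2.

## 4 Estimation Procedure

Let $r=\lceil\log T/\log J\rceil$, and let $\gamma$ range over multi-indices with $|\gamma|\le r$.

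- **Stage 0 (Pooling).** Compute $M$ and $\bar b$ in each market.
- **Stage 1 (Inverse demand).** Regress $\log(Js_j)$ on $q_j$ and $f(z_j)M^\gamma$ by two-stage least squares, with instruments $b(w_j)\bar b^\gamma$, using all $TJ$ observations. This gives $\hat\beta$ and a polynomial $\hat g(z,M)$.
- **Stage 2 (Elasticities).** Differentiate the fitted system as follows.

Let $\mathsf E_{jk}=\partial\log s_j/\partial p_k$, so that the elasticity is $p_k\mathsf E_{jk}$. Let $\kappa(z,z')$ be the derivative of $g(z,A)$ in $A$ in the direction $\phi(z')$. Differentiating (1) gives
$$\mathsf E=(I-\mathsf K)^{-1}(\mathsf D+\mathsf K^p),\tag{3}$$
where
$$\mathsf K_{jk}=s_k\kappa(z_j,z_k),\qquad \mathsf K^p_{jk}=s_k\,\partial_{p'}\kappa(z_j,z_k),\qquad \mathsf D=\operatorname{diag}\big(\beta_p+\partial_pg(z_j,A)\big).$$
Here $\beta_p$ is the coefficient on price, if price is in $q_j$, and $\partial_{p'}$ acts on the price coordinate of the second argument, if there is one. We obtain $\hat{\mathsf E}$ by substituting $\hat\beta$, $\hat g$ and $\hat\kappa(z,z')=\nabla_M\hat g(z,M)'f(z')$.

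We measure errors uniformly over all products and markets in the sample:
$$\mathrm{Own}=\max_{t,j}|\hat{\mathsf E}_{jj,t}-\mathsf E_{jj,t}|,\qquad \mathrm{Cross}=J\max_{t,\,j\ne k}|\hat{\mathsf E}_{jk,t}-\mathsf E_{jk,t}|.$$
The factor $J$ matters. Cross effects are $O(1/J)$, so without it the estimate zero would be consistent.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $(I-\mathsf K)^{-1}=\partial\log s/\partial\xi$ have absolute row sums at most $B$. There is a constant $C_1$ such that, if $T\to\infty$, $J\le T^B$ and $L_J\ge C_1\log T$, then with probability tending to one, uniformly over such models,*
$$\mathrm{Own}\le\frac{\ell^C}{\sqrt{TJ}},\qquad \mathrm{Cross}\le\frac{\ell^C}{\sqrt T},\qquad\text{where }\ \ell=T^{\log\log J/\log J}=T^{o(1)}.$$

Proof: See Appendix B.3.

If $J\ge T^\eta$ for any fixed $\eta>0$, the condition on $L_J$ holds and $\ell^C$ is at most a power of $\log T$.

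Markets may also differ substantially in observed cost conditions, demographics or product mix.

**Proposition 3.** *Let each market have an observed state $\zeta\in\mathcal Z$ with density between $1/B$ and $B$. Suppose that the conditions of Theorem 2 hold given $\zeta$, with common $\beta,\phi,b$ and with $g=g_\zeta$. Suppose also that:*

1. *the conditional means of $M$ and $\bar b$, the matrix $\Pi_0(\zeta)$, and the conditional covariance of $(\psi,b)$ extend holomorphically to $\mathcal O$, with entries bounded by $m^B$;*
2. *$g_\zeta(z,E[A\mid\zeta]+a)$ extends holomorphically in $(z,\zeta,a)$ to $\mathcal O\times\mathcal O\times\{\|a\|<1/B\}$, bounded by $B$.*

*Interact $f(z_j)M^\gamma$ with polynomials in $\zeta$ of coordinatewise degree at most $m(r+1-|\gamma|)$, and $b(w_j)\bar b^\gamma$ with those of degree at most $m(3r+2-|\gamma|)$. Then the conclusion of Theorem 2 holds, with possibly larger constants.*

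Proof: See Appendix B.4.

## 5 Lower Bounds

**Theorem 3.** *Let $B$ be sufficiently large, and consider the mixed logit models satisfying Assumptions 1–4.*

*(i) Two such models generate the same distribution of observables and have $\|\tilde h_j-h_j\|_2\ge e^{-CL_J}$.*

*(ii) For every $T$ and every estimator, each of the following holds with probability at least $1/4$ under some such model:*
$$\mathrm{Own}\ge c\max\{(TJ)^{-1/2},\,e^{-CL_J}\},\qquad \mathrm{Cross}\ge c\max\{T^{-1/2},\,e^{-CL_J}\}.$$

Proof: See Appendix C.

Part (i) shows that $L_J$ is the exact order of the exponent in Theorem 1. Part (ii) shows that Theorem 2 is optimal up to $T^{o(1)}$, and that no estimator converges at a polynomial rate in $T$ if $L_J=o(\log T)$. The threshold is therefore $L_J\asymp\log T$, that is, $\log J\asymp\sqrt{\log T\log\log T}$.

Part (ii) also qualifies the sample size count of Singh et al. (2023). Above the threshold, a market is worth $J$ observations for own-price effects and one observation for substitution patterns, up to factors $T^{o(1)}$.

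## 6 Conclusion

Permutation invariance has mainly been used to reduce the number of parameters in a demand system. We have shown that it also changes the inverse problem. With enough products, first-stage rank conditions take the place of completeness, and the full elasticity matrix is estimable at nearly parametric rates.

The results have limits. They are asymptotic, and we offer no finite-sample evidence. They assume analytic demand, bounded variables, exactly measured shares and no large unobserved common shocks. We verify Assumptions 3 and 4 from equilibrium primitives only for a common price coefficient. The threshold is a worst case over pricing rules, so a known pricing model may require fewer products. Whether trained neural networks attain the same rates remains open.

## Appendix A: Mixed Logit Demand and Bertrand Pricing

We repeatedly use a classical approximation fact. A bounded holomorphic function on a fixed complex neighborhood of $\mathcal Z$, with values in a Banach space, has geometrically decaying Legendre coefficients. Its projection on the span of $f$ therefore approximates it and its first derivatives uniformly on $\mathcal Z$ within $Ce^{-cm}$ times its bound. Also, $\dim f$, $|f|$ and $|\nabla f|$ are at most $m^C$.

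In this appendix, constants may depend on $D$ and $s_*$. We write $\langle u,\mu\rangle=\int u\,d\mu$ and $\delta_j=\beta'q_j+\xi_j$.

### A.1 Proof of Proposition 1

Let $\mu$ and $\nu$ put masses $e^{\delta_j}/J$ and $s_j$ at $z_j$. Define
$$\lambda(v)=\log(1+\langle e^v,\mu\rangle),\qquad \omega_\lambda(z)=\int e^{v(z)-\lambda(v)}dF(v).$$
The logit formula says that $Js_j=e^{\delta_j}\omega_\lambda(z_j)$. Hence (1) holds with $g=\log\omega_\lambda$, and $\lambda$ solves
$$\lambda=\Gamma(\lambda,\nu),\qquad \Gamma(\lambda,\nu)(v)=\log\big(1+\langle e^v/\omega_\lambda,\nu\rangle\big).$$
We show that the solution is holomorphic in $\nu$.

Choose a thinner neighborhood $\mathcal O_1$ of $\mathcal Z$ on which every $v$ has $|\operatorname{Im}v|\le1/4$. Let $\phi(z)$ be evaluation at $z$, viewed in the dual of the bounded holomorphic functions on $\mathcal O_1$. This map is holomorphic and has norm one, and $A$ is the functional $\nu$. We regard $\lambda$ as a continuous function on the support of $F$, with the supremum norm.

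Let $\mathcal N$ be the convex set of finitely supported positive measures on $\mathcal Z$ with mass at most $1-s_*$. By the inversion theorem of Berry (1994), any positive shares summing to less than one are generated by some $\delta$. So each $\nu^*\in\mathcal N$ has a real solution $\lambda^*$. The outside share is $\int e^{-\lambda^*}dF$ and $\lambda^*$ varies by at most $2D$. Therefore $0\le\lambda^*\le C$.

On complex balls of fixed radius around $(\lambda^*,\nu^*)$, we have $\operatorname{Re}\omega_\lambda\ge c$ on $\mathcal O_1$, and $\Gamma$ is bounded and holomorphic. For real $\lambda$ and $\nu\in\mathcal N$, the derivative $\partial_\lambda\Gamma$ is a positive operator that sends the constant $1$ to $1-e^{-\Gamma}$. So its norm at $(\lambda^*,\nu^*)$ is at most $1-c$. The same formula makes $\Gamma(\cdot,\nu)$ a strict contraction on bounded real sets, so real solutions are unique.

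By Cauchy's estimate, $\|\partial_\lambda\Gamma\|\le1-c/2$ on smaller balls of fixed radius. After shrinking the ball around $\nu^*$ once more, $\Gamma(\cdot,A)$ contracts the ball around $\lambda^*$ into itself. Its fixed point is a uniform limit of holomorphic iterates and so is holomorphic in $A$. For $A\in\mathcal N$ the iterates are real, so the fixed point is the true solution.

Now divide the radius by three. If two of the smaller balls meet, each lies inside the other's original ball. The two solutions agree near either center by uniqueness, and hence on the overlap. This defines $g=\log\omega_\lambda$ on a fixed neighborhood of $\mathcal N$. Bounded $\delta_j$ gives bounded $\log(Js_j)$ and an outside share bounded below, so Assumption 1 holds.

Finally, let $\pi_j(v)$ denote individual choice probabilities. Then $\partial\log s/\partial\xi=I-P$, where $P_{jk}=\int\pi_j\pi_k\,dF/s_j$ is nonnegative and has row sums below one. ∎

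### A.2 Proof of Proposition 2

Assumption 2 follows from independence across products.

*Prices.* Put $u_j=|\beta|(p_j-c_j)$. The first-order conditions read $u_j=1+\sum_kP_{jk}u_k$, where the sum runs over the products of $j$'s owner. The Neumann series gives $u_j\ge1$. Hence $\delta_j\le C$ and $P_{jk}\le C/J$, which in turn gives $u_j=1+O(J^{-2/3})$. Under either pricing rule, then, $p_j$ is within $CJ^{-2/3}$ of $p_j^\circ=c_j+\text{constant}$. Put $\delta_j^\circ=\beta p_j^\circ+\xi_j$ and $o^\circ(\theta_j)=(p_j^\circ,f(z_j))$.

*Assumption 3.* We have
$$M=\int\frac{\langle e^vf,\mu\rangle}{1+\langle e^v,\mu\rangle}\,dF(v).$$
Replacing $\delta$ by $\delta^\circ$ changes $X$ by at most $m^CJ^{-1/6}$. After this replacement, both brackets are averages of i.i.d. terms bounded by $m^C$, for each $v$. Hoeffding's and Minkowski's inequalities give the moment bound on $X$.

Let $\bar\mu$ be the mean of the replaced measure. Put $D_v=1+\langle e^v,\bar\mu\rangle$ and $\bar\omega=\int e^v/D_v\,dF$, and define
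$$\bar u_v=\frac{\langle e^vu,\bar\mu\rangle}{D_v},\qquad (\mathcal Pu)(z)=\frac1{\bar\omega(z)}\int\frac{e^{v(z)}}{D_v}\,\bar u_v\,dF(v).$$
A first-order expansion of the ratio has $L^2$ remainder at most $m^C/J$. This gives Assumption 3, with $\psi$ equal to $e^{\delta^\circ}\bar\omega(z)(f-\mathcal Pf)(z)$ minus its mean.

*Assumption 4.* The measure $\bar\omega\bar\mu$ has a density bounded above and below. In its $L^2$ space, the Cauchy–Schwarz inequality gives
$$(u,\mathcal Pu)=\int\bar u_v^2\,dF\le\max_v(1-1/D_v)\,(u,u)\le(1-c)(u,u).$$
So for $u=a'f$, the function $u_*=u-\mathcal Pu$ has norm between $c|a|$ and $C|a|$. The function $\mathcal Pu$ is holomorphic and bounded by $C|a|$ on $\mathcal O_1$. Hence $u_*=\tilde a'f+O(e^{-cm}|a|)$ with $|\tilde a|\le C|a|$. By condition 2,
$$E\big[\iota\,(\tilde a'f)(a'\psi)\big]=E\big[\iota e^{\delta^\circ}\bar\omega\,(\tilde a'f)\,u_*\big]\le-cm^{-D}|a|^2.$$
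Since $\Pi_1=E[b\psi']+O(m^CJ^{-1/6})$, it follows that $|\Pi_1a|\ge cm^{-D}|a|$.

For $\Pi_0$, apply the matrix to $(a_0,a)$. The row for the instrument $\iota$ gives $a_0E[\iota p]$, which controls $a_0$. The rows for $f$ give $a_0E[fp]+E[ff']a$. They then control $a$, because $E[ff']\succeq cI$ and $|E[fp]|\le C$. ∎

## Appendix B: Proofs of Main Results

### B.1 Two Lemmas

Let $r_J=\lfloor c_0\log J/\log\log J\rfloor$, where $c_0>0$ is fixed in Lemma 1, and let $1\le r\le r_J$. Let $R_j$ collect $q_j$ and the $f(z_j)X^\gamma$, and let $Q_j$ collect the $b(w_j)U^\gamma$, for $|\gamma|\le r$. These vectors span the same spaces as the regressors and instruments of Section 4. Their dimensions and $L^4$ norms are at most $m^{Cr}$.

**Lemma 1.** *If $c_0$ is small enough, then $|E[Q_jR_j']a|\ge m^{-Cr}|a|$ for all $a$.*

*Proof.* It suffices to prove this for the longer regressor vector that contains all the $o_jX^\gamma$. Let $(X^\dagger,U^\dagger)$ be centered Gaussian with the covariance of $(\psi(\theta_j),b(w_j))$. Let $G$ be the matrix with entries $E[(U^\dagger)^\gamma(X^\dagger)^{\gamma'}]$, for $|\gamma|,|\gamma'|\le r$.

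*Step 1: the Gaussian problem.* By Assumption 3, $E[U^\dagger X^{\dagger\prime}]=\Pi_1+O(m^CJ^{-1/B})$. This matrix therefore has a left inverse $\Lambda$ of norm at most $2m^B$. Put $V=\Lambda U^\dagger$, so that $E[VX^{\dagger\prime}]=I$. For a polynomial $P$ of degree at most $r$ with coefficient vector $a$, the Gaussian shift formula gives
$$E\Big[P(X^\dagger)\exp\big(t'V-\tfrac12t'\operatorname{Var}(V)t\big)\Big]=E\,P(X^\dagger+t)=:\bar P(t).$$
For $|\gamma|\le r$, the coefficient of $t^\gamma$ in the exponential is a polynomial in $U^\dagger$ of degree at most $r$. Its coefficients have absolute sum at most $m^{Cr}$. So every coefficient of $\bar P$ is at most $m^{Cr}|Ga|$ in absolute value.

Gaussian smoothing of polynomials is inverted by $P(x)=E\bar P(x+iX^\dagger)$. Moments of $X^\dagger$ of order at most $r$ are bounded by $m^{Cr}$. Therefore $|a|\le m^{Cr}|Ga|$. Together with Assumption 4, this gives
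$$|(\Pi_0\otimes G)a|\ge m^{-Cr}|a|\quad\text{for all }a.\tag{4}$$

*Step 2: comparison.* We claim that
$$\big\|E[Q_jR_j']-\Pi_0\otimes G\big\|\le m^{Cr}J^{-1/B}.\tag{5}$$
The dimensions are at most $m^{Cr}$, so it suffices to bound each entry. An entry is the expectation of a product of at most $2r+2$ factors. All factors below have $L^{4r+4}$ norm at most $m^C$, since $r\le m$.

First replace $o_j$ by $o^\circ(\theta_j)$ and $X$ by $J^{-1/2}\sum_k\psi(\theta_k)$, one factor at a time. By Hölder's inequality and Assumption 3, this costs at most $m^{Cr}J^{-1/B}$.

Next delete the term $k=j$ from both sums, at cost $m^{Cr}J^{-1/2}$. The expectation now factors by independence, and the own-product factor is within $m^CJ^{-1/B}$ of an entry of $\Pi_0$.

Then replace the remaining summands, one at a time, by Gaussian vectors with the same covariance. In a Taylor expansion, the terms of order at most two have equal expectations. Each replacement therefore costs at most $m^{Cr}J^{-3/2}$. Finally add one more Gaussian summand, at cost $m^{Cr}J^{-1/2}$. This proves (5).

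For small $c_0$, the bound in (5) is at most half the constant in (4). ∎

For a measure $\nu$, write $A(\nu)=\langle\phi,\nu\rangle$ and $X(\nu)=\sqrt J(\langle f,\nu\rangle-EM)$. Call a complex measure $\nu$ *central* if its total variation is at most $2$ and $|X(\nu)|\le m^{B+1}$. Markov's inequality with $p=m^2/e^2$ shows that a market's share measure is central except with probability $e^{-cm^2}$.

**Lemma 2.** *Put $\epsilon_r=m^{Cr}J^{-(r+1)/2}$. There is a function $g_r(z,x)$ in the span of the $f(z)x^\gamma$ such that, for all central $\nu$ and all $z,z'\in\mathcal Z$,*
$$|g(z,A(\nu))-g_r(z,X(\nu))|\le\epsilon_r,\qquad \big|\kappa(z,z')-\sqrt J\,\nabla_xg_r(z,X(\nu))'f(z')\big|\le\sqrt J\,\epsilon_r.$$
*The same bounds hold after one differentiation in $z$ or $z'$. If $a_h$ collects $\beta$ and the coefficients of $g_r$, then $\|h_j-R_j'a_h\|_2\le\epsilon_r$.*

*Proof.* Since $r\log J=o(m)$, terms of order $m^{Cr}e^{-cm}$ are negligible compared with $J^{-(r+1)/2}$.

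Write the Legendre projection of $\phi$ as $\mathsf Cf(z)$. The linear map $\mathsf C$ has norm at most $B$. Fix a realizable market $\nu^*$ with $|X^*|\le2m^B$, where $X^*=X(\nu^*)$, and put $A^*=A(\nu^*)$. For central $\nu$,
$$A(\nu)=A^*+\mathsf C\,(X(\nu)-X^*)/\sqrt J+O(e^{-cm}).$$
The function $g^*(z,x)=g(z,A^*+\mathsf C(x-X^*)/\sqrt J)$ is holomorphic and bounded by $B$ for $z\in\mathcal O$ and $|x-X^*|<\sqrt J/B^2$. By Cauchy's estimate along complex lines, its Taylor polynomial of degree $r$ at $X^*$ has error at most
$$2B\big(3B^2m^{B+1}/\sqrt J\big)^{r+1}\qquad\text{on }|x-X^*|\le3m^{B+1}.$$

Let $g_r$ be the Legendre projection in $z$ of this Taylor polynomial. The projection adds an error $Ce^{-cm}$, which gives the first bound. The quantity $\sqrt J\,\nabla_xg^{*\prime}f(z')$ is the derivative of $g$ in the direction $\mathsf Cf(z')$. This direction and its first derivatives in $z'$ are within $Ce^{-cm}$ of those of $\phi(z')$. Cauchy's estimate now gives the remaining uniform bounds.

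Cauchy's estimate on a polydisc of radius $(\dim f)^{-1/2}$ around $x=0$ gives $|a_h|\le m^{Cr}$. Since $h_j$ is bounded, noncentral markets contribute at most $m^{Cr}e^{-cm^2}$ to the $L^2$ error. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Let $\Delta_j=\tilde h_j-h_j$ and $a=a_{\tilde h}-a_h$. Because $Q_j$ is a function of $w$, we have $|E[Q_j\Delta_j]|\le m^{Cr}\epsilon$. Lemma 2 gives $|E[Q_jR_j']a|\le m^{Cr}(\epsilon+2\epsilon_r)$. Lemma 1 then bounds $|a|$, and another use of Lemma 2 yields
$$|a|+\|\Delta_j\|_2\le m^{Cr}\big(\epsilon+J^{-(r+1)/2}\big),\qquad1\le r\le r_J.\tag{6}$$

If $\epsilon\ge1$, the theorem holds because $\Delta_j$ is bounded. If $J^{-r_J/2}\le\epsilon<1$, take $r=\lceil2\log(1/\epsilon)/\log J\rceil$. Then $J^{-r/2}\le\epsilon$ and $m^{Cr}\le m^C\epsilon^{-2C\log m/\log J}$, which gives the first term in the theorem. If $\epsilon<J^{-r_J/2}$, take $r=r_J$. The bound is then at most $J^{-r_J/4}\le e^{-cL_J}$. This proves Theorem 1. ∎

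For the corollary, (6) with $\epsilon=0$ and $r=r_J$ bounds $\tilde\beta-\beta$. With Lemma 2, it also gives $|\tilde g-g|\le e^{-cL_J}$ at every central measure. Decrease $s_*$ if necessary so that $\nu^*\in\mathcal N$. For $\nu\in\mathcal N$ and $z\in\mathcal Z$, set
$$\Phi(t)=(\tilde g-g)\big(z,A(\nu^*+t(\nu-\nu^*))\big).$$
By Proposition 1 and the convexity of $\mathcal N$, the function $\Phi$ is bounded and holomorphic on a fixed complex neighborhood of $[0,1]$. For $|t|\le1/J$ the measure is central, so $|\Phi(t)|\le e^{-cL_J}$.

Hadamard's three-circles theorem gives $|\Phi|\le Ce^{-cL_J/\log J}$ on a disc of fixed radius around zero. A bounded number of further applications along $[0,1]$ gives the same bound at $t=1$, with a smaller $c$. ∎

### B.3 Proof of Theorem 2

Let $n=TJ$. Since $J\le T^B$, we have $r\le(B+1)\log T/\log J$. So $r\le r_J$ if $C_1$ is large, $m^{Cr}\le\ell^C$, and $\epsilon_r\le\ell^C/\sqrt n$. Also $\ell\to\infty$.

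Stack the observations as $\mathbf y=\mathbf Ra_h+\mathbf e+\boldsymbol\xi$. Let $\mathbf P$ project on the columns of the instrument matrix $\mathbf Q$. The definition of two-stage least squares gives
$$|\mathbf{PR}(\hat a-a_h)|\le|\mathbf e|+|\mathbf P\boldsymbol\xi|.$$
Lemma 2 gives $E|\mathbf e|^2\le\ell^C$. Conditioning on all instruments and using Assumption 2 gives $E|\mathbf P\boldsymbol\xi|^2\le B\dim Q_j\le\ell^C$.

The matrix $\mathbf Q'\mathbf R/n$ is an average over $T$ independent markets. By Chebyshev's and Markov's inequalities, with probability tending to one,
$$\|\mathbf Q'\mathbf R/n-E[Q_jR_j']\|\le\ell^C/\sqrt T,\qquad\|\mathbf Q\|\le\ell^C\sqrt n.$$
Since $\ell=T^{o(1)}$, Lemma 1 then gives, for all $a$,
$$|\mathbf{PR}a|\ge|\mathbf Q'\mathbf Ra|/\|\mathbf Q\|\ge\ell^{-C}\sqrt n\,|a|.$$
Hence $|\hat a-a_h|\le\ell^C/\sqrt n$ with probability tending to one. All sample markets are central except with probability $Te^{-cm^2}\to0$.

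On these events, put $\eta=\ell^C/\sqrt n$ with $C$ large. By Lemma 2 and $s_k\le C/J$, the entries of $\hat{\mathsf D}-\mathsf D$ are at most $\eta$ in absolute value. Those of $\hat{\mathsf K}-\mathsf K$ and $\hat{\mathsf K}^p-\mathsf K^p$ are at most $\eta/\sqrt J$. In the maximum absolute row sum norm, $\hat{\mathsf K}-\mathsf K$ is at most $\eta\sqrt J\to0$. Therefore $(I-\hat{\mathsf K})^{-1}$ exists and is within $C\eta\sqrt J$ of $(I-\mathsf K)^{-1}$ in that norm.

Rewrite (3) as
$$\mathsf E=\mathsf D+(I-\mathsf K)^{-1}(\mathsf K\mathsf D+\mathsf K^p).$$
The last factor has entries $O(1/J)$, and its estimate has entrywise error $O(\eta/\sqrt J)$. Every entry of the second term is thus estimated within $C\eta/\sqrt J=C\ell^C/(J\sqrt T)$. The first term is diagonal and is estimated within $\eta$. ∎

### B.4 Proof of Proposition 3

Center $M$ and $\bar b$ at the degree-$m$ Legendre projections of their conditional means. Relative to exact conditional centering, this changes $X$ and $U$ by at most $\sqrt Jm^Ce^{-cm}$, which is negligible. The stated degrees make the regressor and instrument spans invariant under this polynomial centering.

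Every element of the regressor span is $R_j'a(\zeta)$, with $a$ a polynomial of degree at most $m(r+1)$. The instrument span contains $Q_j'u(\zeta)$ for every polynomial $u$ of degree at most $2m(r+1)$.

The entries of $G(\zeta)$ are polynomials of degree at most $r$ in the covariances. Replace these covariances and $\Pi_0(\zeta)$ by their Legendre projections. By (4) and (5), we obtain a polynomial matrix $\Xi(\zeta)$ of degree at most $m(r+1)$, with singular values between $m^{-Cr}$ and $m^{Cr}$, that is within $m^{Cr}J^{-1/B}$ of $E[Q_jR_j'\mid\zeta]$. Taking $u=\Xi a$ gives, for small $c_0$,
$$E[u(\zeta)'Q_jR_j'a(\zeta)]\ge m^{-Cr}E|a(\zeta)|^2.$$
In Legendre coordinates for $\zeta$, this is Lemma 1 for the enlarged vectors.

Lemma 2 follows from its original proof with $A^*=E[A\mid\zeta]$ and $X^*=0$, projecting jointly in $(z,\zeta)$. The enlarged vectors still have dimensions and $L^4$ norms at most $m^{Cr}$, so Appendix B.3 applies. ∎

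## Appendix C: Proof of Theorem 3

In all constructions, $z_j$ is uniform on $\mathcal Z$, the coin $\iota_j$ is fair, and $z_j,\iota_j,\xi_j$ are independent across variables and products. Instruments are as in Proposition 2, $q_j=p_j$, and $\beta=-1$ unless stated otherwise. Each $v$ is a constant function. Constants in this appendix do not depend on $B$.

Write $\mu=J^{-1}\sum_ke^{\delta_k}$ and $\omega(\mu)=E_F[e^v/(1+e^v\mu)]$. Then $Js_j=e^{\delta_j}\omega(\mu)$, and the total inside share is $S(\mu)=\mu\omega(\mu)$. When $\beta=-1$,
$$\mathsf E_{jk}=-1\{j=k\}+s_k\Upsilon(\mu),\qquad\Upsilon=-\omega'/\omega^2.\tag{7}$$

### C.1 The Sampling Bounds

Let $p_j=c_j=(3+\iota_j)/2$, and let $\xi_j$ have density $\varphi(x)\propto\cos^6(\pi x/2)$ on $[-1,1]$. Proposition 2 applies. We use the two-point argument: if two models are within total variation distance $1/2$, every test between them errs with probability at least $1/4$ under one of them.

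*Own effects.* Compare plain logit models with $\beta=-1$ and $\beta=-1-c/\sqrt{TJ}$. The data are equivalent to $TJ$ independent observations of $(w_j,\beta p_j+\xi_j)$. Each has squared Hellinger distance $O(c^2/(TJ))$ between the two models, so the total variation distance is at most $1/2$ for small $c$. The own effects $\beta(1-s_j)$ differ by a constant multiple of $(TJ)^{-1/2}$.

*Cross effects.* Let $\bar\mu=Ee^{\delta_j}$. Describe a consumer by her purchase probability at $\mu=\bar\mu$. Under $F_0$ this probability is $1/2$. Under $F_*$ it is $1/4$ or $3/4$, with equal weights. Put $F_\epsilon=(1-\epsilon)F_0+\epsilon F_*$, so that $S_\epsilon(\bar\mu)$ does not depend on $\epsilon$.

Given the instruments, the variables $y_j=\log(Js_j)$ have joint density
$$\big(1-Sg_\epsilon'(S)\big)\prod_j\varphi\big(y_j+p_j-g_\epsilon(S)\big),\qquad g_\epsilon(S)=\log\frac{S}{S_\epsilon^{-1}(S)},$$
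where $S=\sum_js_j$. The logarithm of the Jacobian factor has a bounded derivative in $\epsilon$. Also $|\partial_\epsilon g_\epsilon|\le C|S_*(\mu)-S_0(\mu)|\le C|\mu-\bar\mu|$. The Fisher information of one market is therefore at most
$$C+C\|\mu-\bar\mu\|_4^2\,\Big\|\sum_j\frac{\varphi'}{\varphi}(\xi_j)\Big\|_4^2\le C.$$
So for $\epsilon=c/\sqrt T$ with $c$ small, the two samples are within total variation distance $1/2$.

The quantity $\Upsilon$ equals one plus the squared coefficient of variation of purchase probabilities. It is $1$ under $F_0$ and at least $1+c\epsilon$ under $F_\epsilon$, throughout the relevant range of $\mu$. Equation (7) gives the bound $c/\sqrt T$.

### C.2 Two Observationally Equivalent Models

Let $H_r$ be the monic Hermite polynomial for the standard normal distribution. Its zeros lie in $[-2\sqrt r,2\sqrt r]$, and $EH_r(u+N^\dagger)=u^r$ for standard normal $N^\dagger$. Let $r$ be the largest odd integer with $m^{C_2r}\le J^{1/4}$, where $C_2$ is a large absolute constant. Then $r\asymp\log J/\log\log J$.

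*Step 1: two taste distributions.* Put $t=e^v/(1+e^v)$ and $y=\mu-1$, so that $\omega=E_F[t/(1+ty)]$. Under $F_0$, let $t$ be uniform on $[1/4,3/4]$. Write
$$(4\sqrt J)^{-r}H_r(4\sqrt J\,y)=\sum_{i=0}^ra_iy^i.$$
This polynomial is monic with zeros in $[-1,1]$, so $\sum_i|a_i|\le2^r$.

Let $\chi$ be the polynomial of degree at most $r+1$ on $[1/4,3/4]$ with $\int\chi=0$ and $\int t^{i+1}\chi=(-1)^ia_i$ for $0\le i\le r$. The orthonormal Legendre polynomials of this interval have exponentially bounded coefficient sums. Expanding $\chi$ in them gives $\|\chi\|_\infty\le C^r$.

Under $F_1$, let $t$ have density $2+\epsilon\chi$, with $\epsilon=J^{-r}$. Then $\omega_1=\omega_0+\epsilon d(y)$. For $|y|\le3/4$, the geometric series gives
$$d(y)=\sum_ia_iy^i+O(C^r|y|^{r+1}),$$
and the remainder has derivative $O(C^r|y|^r)$.

For $\mu\in[1/2,3/2]$, let $\mu_1$ solve $S_1(\mu_1)=S_0(\mu)$. The shares generated by $(F_0,\xi)$ are also generated by $(F_1,\tilde\xi)$, where $\tilde\xi_j=\xi_j+\Delta$ and
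$$\Delta=\log(\mu_1/\mu)=-\epsilon d(y)/S_0'(\mu)+O(\epsilon^2C^r).$$
Regard $\Delta$ as a function of $x=4\sqrt J(\mu-1)$. Put $\tau=\epsilon(4\sqrt J)^{-r}/S_0'(1)$, so that $\tau\ge e^{-CL_J}$. Since $S_0'$ is Lipschitz and bounded below,
$$\big|\Delta(x)/\tau+H_r(x)\big|\le C^rJ^{-1/2}\big(|x|+2\sqrt r\big)^{r+1}.\tag{8}$$
Let $x^*=2\sqrt r+1$. Since $r$ is odd, $\Delta(x^*)\le-\tau/2$ and $\Delta(-x^*)\ge\tau/2$.

*Step 2: a baseline pricing rule.* Let $\xi_j=\pm1$ be fair coins and let $\varrho=m^{-1-2C_2}$. Set baseline prices, measured from a fixed reference level, at
$$p_j^\circ=\xi_j-\log\big(1+(\xi_j-\varrho\iota_j)/4\big).$$
With prices equal to marginal costs, this design satisfies Proposition 2, with both relevance moments of order $\varrho$. It yields $x^\circ=N-\varrho V$, where $N=J^{-1/2}\sum_j\xi_j$ and $V=J^{-1/2}\sum_j\iota_j$.

Put $e(w)=E[\Delta(x^\circ)\mid w]$. Apply (8), and replace $N$ by a standard normal variable as in Lemma 1. This gives
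$$E|e(w)|/\tau\le\varrho^rE|V|^r+m^{Cr}J^{-1/2}\le2J^{-1/4}.$$
The constant $C$ here does not depend on $C_2$, and we have chosen $C_2\ge C$.

*Step 3: exact cancellation.* Let $x(w)\in\{x^*,-x^*\}$ be a point where $\Delta$ has the sign opposite to that of $e(w)$. Independently of $\xi$, and with probability
$$\frac{|e(w)|}{|e(w)|+|\Delta(x(w))|},$$
add a common amount to all prices so that $x=x(w)$. Otherwise keep the baseline prices. By construction, $E[\Delta\mid w]=0$.

Thus $(F_0,\xi)$ and $(F_1,\tilde\xi)$ generate the same data, and both satisfy the moment condition. Both satisfy the covariance bound in Assumption 2, since $|\Delta|\le\epsilon C^r\le J^{-1/2}$.

The adjustment occurs with probability at most $4J^{-1/4}$. When it occurs, it changes $\sqrt JM$ and $\sqrt Jp_j$ by at most $m^C(|x^\circ|+x^*)$. It therefore changes $X$ and $o_j$ by at most $m^CJ^{-1/16}$ in $L^2$ and preserves the moment bound on $X$. Assumptions 3 and 4 continue to hold for $B$ large, and Assumption 1 holds by Proposition 1.

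*Step 4: separation.* Pólya's inequality states that a monic real polynomial of degree $i$ is at most $a^i$ in absolute value on a set of length at most $4a$. That set is a union of at most $i$ intervals. Take $a=1/20$ and apply the Berry–Esseen theorem to $N$ given $V$. Each of $|H_r(x^\circ)|$ and $|H_{r-1}(x^\circ)|$ is then below $20^{-r}$ with probability at most $0.08+o(1)$. Also $P(|x^\circ|>3)\le2/9$.

So with probability at least $1/2$, no adjustment occurs, $|x|\le3$, and both polynomials are at least $20^{-r}=J^{-o(1)}$ in absolute value. On this event, (8) gives $|\Delta|\ge\tau20^{-r}/2\ge e^{-CL_J}$. This proves part (i).

On the same event,
$$\Upsilon_1(\mu_1)-\Upsilon_0(\mu)=-\frac{\epsilon d'(y)}{\omega_0(\mu)^2}+O\big(\epsilon|d(y)|+\epsilon^2C^r\big).$$
Since $H_r'=rH_{r-1}$, the first term is at least $c\tau\sqrt J\,20^{-r}$ in absolute value. The remainder is at most $C\tau J^{1/4}$. By (7), every entry of $\mathsf E$ in that market differs between the two models by at least $\tau/J\ge e^{-CL_J}$.

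The two models generate identical data. Under one of them, any estimator therefore errs by at least half of this difference with probability at least $1/4$. Together with Appendix C.1, this proves part (ii). ∎
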